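# Precise Estimation Rates for Max-Affine Regression with Many Pieces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a maximum of $k$ affine functions on $\mathbb R^d$ from $n$ noisy evaluations at Gaussian points. Both $k$ and $d$ may grow, and the smallest probability $\pi$ that a piece is active may shrink. The known upper bound on the squared parameter error is $\tilde O(\sigma^2kd/(\pi^3n))$, and the known lower bounds are polynomially smaller. We close this gap. For $k\ge3$, $\pi\le1/(2k)$ and $n$ above an explicit threshold, the minimax rate is
$$\frac{\sigma^2k}{n}\Big(\frac d\pi+\frac1{\pi^3}\Big),$$
with no logarithmic factors. We also show that alternating minimization recovers noiseless parameters from $O((d+\log^5n)/\pi)$ samples, where the earlier analysis needed at least $kd/\pi^3$. Both this sample size and our initialization radius are optimal up to logarithms.

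The analysis rests on the fact that a region of Gaussian measure $\pi$ can be narrow in only $O(\log(1/\pi))$ directions. Separating these directions from the rest gives a new bound on small, data-dependent submatrices of the design.

## 1 Introduction

This paper addresses a gap in the theory of max-affine regression developed by Ghosh, Pananjady, Guntuboyina and Ramchandran (2019). In this model the regression function is the maximum of $k$ unknown affine functions. It includes real phase retrieval, and it is the standard parametric model for convex regression. Each observation comes from one piece, and the learner is not told which.

For constant $k$, the dependence of the estimation error on the dimension and the sample size is understood. But a good approximation to a convex function needs many pieces, and then some pieces are rarely active. The smallest activation probability $\pi$ is at most $1/k$, so every power of $1/\pi$ in a bound costs at least a power of $k$. Even for equally likely pieces in high dimension, the optimal squared error was only known to lie between $\sigma^2kd/n$ and $\tilde O(\sigma^2k^4d/n)$. Similarly, guarantees for local algorithms needed $k^4d$ noiseless samples to fit about $kd$ parameters.

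### Our contributions

We determine the minimax rate jointly in $n,d,k,\pi$ and $\sigma$. The factor $\pi^{-3}$ is unavoidable, but it does not multiply the dimension. We also give matching bounds at each individual parameter.

We then show that alternating minimization converges locally as soon as each piece has about $d$ observations, provided the noise is not too large. One further trimmed least squares fit attains the optimal error. For the minimax theorem, which assumes no initialization, we prove that the global least squares estimator is accurate enough to start this final fit.

### 1.1 Brief treatment of related work

Magnani and Boyd (2009) proposed alternating minimization for this model. Hannah and Dunson (2013) and Balázs et al. (2015) studied max-affine estimators for convex regression. For phase retrieval, alternating minimization was analyzed by Netrapalli et al. (2013) and Waldspurger (2018).

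The closest work is that of Ghosh et al. (2019), who gave the first parameter guarantees for general $k$, along with an initialization method. They proved a lower bound of order $\sigma^2kd/n$, and gave a low-dimensional example in which the factor $\pi^{-3}$ is necessary. We follow them in splitting each update into a misassignment term and a noise term, and in controlling the noise by counting partitions.

Later work treats convex programming (Kim, Bahmani and Lee, 2024), gradient methods (Kim and Lee, 2023), sparse slopes (Kanj, Kim and Lee, 2024), and differences of max-affine functions (Kanj and Lee, 2026). To our knowledge, none of it determines the optimal dependence on $k$ and $\pi$.

## 2 Problem setup

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and write $\xi=(x,1)$. A parameter is a tuple $\beta=(\beta_1,\dots,\beta_k)$ of pieces $\beta_j=(\theta_j,b_j)\in\mathbb R^{d+1}$. Its regression function and its convex *cells* are
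$$f_\beta(x)=\max_j\xi^\top\beta_j,\qquad \mathcal C_j(\beta)=\{x:\xi^\top\beta_j=f_\beta(x)\}.$$
Throughout, $d\ge1$, $k\ge2$ and $n\ge3$.

**Assumption 1 (Gaussian max-affine model).** We observe $(x_i,y_i)_{i\le n}$ with $y_i=f_{\beta^*}(x_i)+\varepsilon_i$. The variables $x_i\sim\gamma$ and $\varepsilon_i\sim N(0,\sigma^2)$ are all independent.

**Definition 1 (Parameter class).** For $\pi,\Delta>0$, the class $\mathcal B(\pi,\Delta)$ consists of all $\beta$ with $\gamma(\mathcal C_j(\beta))\ge\pi$ for every $j$ and $\|\theta_j-\theta_l\|\ge\Delta$ for every $j\ne l$. We write $\ell=\log(e/\pi)$.

Let $\operatorname{dist}(\beta,\beta')$ be the minimum of $\|\beta-\beta'\|_F$ over reorderings of the pieces. The minimax error is
$$\mathfrak M=\inf\Big\{r:\ \text{some estimator has }\sup_{\beta^*\in\mathcal B(\pi,\Delta)}\Pr[\operatorname{dist}(\hat\beta,\beta^*)^2>r]\le\tfrac14\Big\}.$$

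For the true parameter, write $f^*=f_{\beta^*}$, $\mathcal C_j=\mathcal C_j(\beta^*)$, $\pi_j=\gamma(\mathcal C_j)$ and $\Gamma_j=\mathbb E[\xi\xi^\top\mid x\in\mathcal C_j]$. Define
$$\|v\|_j^2=v^\top\Gamma_jv,\qquad \|e\|_\Gamma^2=\sum_j\|e_j\|_j^2,\qquad \Psi(\beta^*)=\sum_j\frac{\operatorname{tr}\Gamma_j^{-1}}{\pi_j}.$$
The Fisher information of one observation has diagonal blocks $\pi_j\Gamma_j/\sigma^2$, so $\sigma^2\Psi$ is the trace of its inverse.

**Definition 2 (Algorithms).** Given $\beta$, assign observation $i$ to the smallest $j$ that maximizes $\xi_i^\top\beta_j$. Let $S_j$ be the set of observations assigned to $j$. The *margin* of $i$ is the difference between its two largest scores $\xi_i^\top\beta_j$.

- A step of *alternating minimization* (AM) replaces each $\beta_j$ by the least squares fit on $S_j$.
- The *$\eta$-trimmed refit* does the same after deleting from each $S_j$ the $\lfloor\eta|S_j|\rfloor$ observations of smallest margin.

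## 3 Main results

Our statistical results hold under the condition
$$n\ge C_0\Big(\frac d\pi+\frac{\sigma^2kd}{\Delta^2\pi^3}\Big)\log^{14}n.\tag{1}$$

**Theorem 3.1 (Minimax rate).** Let $k\ge3$ and $\pi\le1/(2k)$. If (1) holds with a sufficiently large universal $C_0$, then, up to universal constants,
$$\mathfrak M\asymp\frac{\sigma^2k}{n}\Big(\frac d\pi+\frac1{\pi^3}\Big).$$

This follows from a statement about each individual parameter.

**Theorem 3.2 (Rate at a given parameter).** For every $\delta\in(0,1]$ there are constants $C_0,C_\delta$, depending only on $\delta$, such that the following hold under (1) for every $\beta^*\in\mathcal B(\pi,\Delta)$.

(a) There is an estimator that uses only $k$, $\delta$ and the data, and that splits the sample in two, with the following property. Condition on all covariates and on the first part of the sample. With probability at least $1-C_\delta/n$, after reordering, the errors $\hat\beta_j-\beta_j^*$ are conditionally independent centered Gaussians with covariances at most $(1+\delta)\sigma^2(n\pi_j\Gamma_j)^{-1}$. In particular, the conditional mean squared error is at most $(1+\delta)\sigma^2\Psi(\beta^*)/n$.

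(b) For every estimator there is a $\beta\in\mathcal B(\pi/2,\Delta/2)$ with $\|\beta-\beta^*\|_F^2\le\sigma^2\Psi(\beta^*)/n$ and
$$\Pr_\beta\big[\operatorname{dist}(\hat\beta,\beta)^2\ge c\,\sigma^2\Psi(\beta^*)/n\big]\ge\tfrac13,$$
where $c>0$ is universal.

The estimator in (a) is global least squares on the first part of the sample, followed by a trimmed refit on the second. Given a good starting point, AM can replace global least squares.

**Theorem 3.3 (Alternating minimization).** There are universal constants $C_0,C,c>0$ with the following property. Let $\beta^*\in\mathcal B(\pi,\Delta)$ and
$$n\ge C_0\Big(\frac{d+\log^5n}{\pi}+\frac{\sigma^2kd\log^{14}n}{\Delta^2\pi^3}\Big).\tag{2}$$
With probability at least $1-C/n$, simultaneously for all $\beta^{(0)}$ with $\|\beta^{(0)}-\beta^*\|_F\le c\pi\Delta/\ell^7$ and all $t$, the AM iterates satisfy
$$\|\beta^{(t)}-\beta^*\|_\Gamma\le2^{-t}\|\beta^{(0)}-\beta^*\|_\Gamma+C\sigma\sqrt{\frac{kd\log n}{\pi n}}.$$
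If $\sigma=0$, then AM reaches $\beta^*$ in finitely many steps.

Every iteration uses the same sample, and the starting point may depend on it. For comparison, we summarize the earlier guarantee, which our proofs do not use.

**Theorem 3.4 (Ghosh et al., 2019, abridged).** Suppose $n$ exceeds a threshold that is at least of order $kd/\pi^3$, even when $\sigma=0$. Suppose the initial pairwise differences of the pieces have relative error below a threshold that is at most of order $\pi^3/k$. Then with high probability AM converges linearly to squared error $\tilde O(\sigma^2kd/(\pi^3n))$.

The table shows the case $\pi\asymp1/k$ and $d\ge k^2$, ignoring logarithms and geometric constants.

| | Noiseless samples for local convergence | Squared error |
|---|---|---|
| AM (Ghosh et al., 2019) | at least $k^4d$ | $\sigma^2k^4d/n$ |
| Gradient descent (Kim and Lee, 2023) | at least $k^4d$ | $\sigma^2k^4d/n$ |
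| This paper | $kd$ | $\sigma^2k^2d/n$ |

Two examples explain the conditions of Theorem 3.3.

*The sample size.* Suppose $\sigma=0$, $\pi_j=\pi$ and $n\le d/(2\pi)$. By Markov's inequality, with probability at least $1/2$ cell $j$ contains at most $d$ observations. Then $\beta_j^*$ can be moved slightly without changing any response.

*The radius.* Let $f^*=\Delta\max\{-x[1]-w,\,0,\,x[1]-w\}$, where $x[1]$ is the first coordinate and $\gamma(|x[1]|\le w)=\pi\le1/3$. Lowering the middle intercept by $2w\Delta=O(\pi\Delta)$ empties its cell. AM then has no data with which to update that piece.

We do not claim that the noise term in (1) and (2) is optimal. Up to logarithms, it is the sample size at which the error bound of Theorem 3.4 first drops below $\Delta^2$.

## 4 Technical overview

A cell of mass $\pi$ can be a slab of width about $\pi$. The smallest eigenvalue of $\pi_j\Gamma_j$ is then of order $\pi^3$. Using that eigenvalue for every direction produces the factor $d/\pi^3$. We have to avoid this loss both in the variance of the estimator and in the effect of misassigned observations.

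### 4.1 Bounding the inverse Fisher information

Conditioning on a set of mass $\pi$ costs $\log(1/\pi)$ in relative entropy, and all the narrow directions must share this budget.

**Lemma 4.1 (Spectrum of a cell).** For every $j$,
$$\operatorname{tr}\Gamma_j^{-1}\le3d+4\pi_j^{-2},\qquad\|\Gamma_j\|\le6\ell,$$
and at most $4\ell$ eigenvalues of $\Gamma_j$ are below $1/4$.

This gives $\Psi\le3kd/\pi+4k/\pi^3$.

### 4.2 A new variant of the sparse submatrix bound

Define the convex functions
$$h_j(x)=\max_{l\ne j}\xi^\top(\beta_l^*-\beta_j^*),\qquad g_j(x)=\max\{h_j(x),0\}=f^*(x)-\xi^\top\beta_j^*.$$
Thus $g_j(x_i)$ is the bias introduced by assigning observation $i$ to piece $j$. For $M\subseteq[n]$, let $\Xi_M$ be the matrix with rows $\xi_i^\top$, $i\in M$, and let $\|g\|_M^2=\sum_{i\in M}g(x_i)^2$.

The usual bound on $\|\Xi_Mv\|$ for small sets $M$ is in terms of the Euclidean norm of $v$. Converting it to $\|v\|_j$ loses a factor $1/\pi$. We show that this loss comes essentially from points far from the cell, and that it can be charged to their bias.

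Let $A$ be a sufficiently large universal constant, and put
$$L=A\ell^2,\qquad m=\Big\lfloor\frac{n\pi}{AL^2}\Big\rfloor,\qquad\kappa=\frac L{\pi\Delta}.$$

**Proposition 4.2 (Submatrix bound in the cell norm).** Assume (2). With probability at least $1-C/n$, for all $j$, all $v$, and all $M$ with $|M|\le m$,
$$\|\Xi_Mv\|\le\big(a+\kappa\|g_j\|_M\big)\|v\|_j,\qquad a=C_1\sqrt{n\pi/A}.$$
Here $C_1$ is universal and does not depend on $A$.

The bias of a misassigned point is itself bounded by the errors in two of its scores. The term $\|g_j\|_M$ can therefore be absorbed, and AM contracts by a factor $O(a^2/(n\pi))=O(1/A)$.

### 4.3 Completing the proof sketch

A global least squares fit could spend several pieces on one cell and none on another. We rule this out by a counting argument.

**Proposition 4.3 (Global least squares).** Assume (1). With probability at least $1-C/n$, every minimizer $\hat\beta$ of $\sum_i(y_i-f_\beta(x_i))^2$ satisfies, after reordering,
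$$\|\hat\beta-\beta^*\|_\Gamma^2\le\frac{C\sigma^2kd\log n}{\pi n}.$$

To pass from the cell norms to the Euclidean norm without loss, we show that trimming removes every misassigned observation from a fresh sample.

**Proposition 4.4 (Trimmed refit).** Let $0<\eta\le c$ and $n\pi\ge C(d+\log n)/\eta^2$. Let $\beta$ be fixed, with $\max_j\|\beta_j-\beta_j^*\|_j\le c\eta\pi\Delta/\log^2n$. With probability at least $1-C/n$ over the covariates, the errors of the $\eta$-trimmed refit of $\beta$ are conditionally independent centered Gaussians with covariances at most $(1+C\sqrt\eta)\sigma^2(n\pi_j\Gamma_j)^{-1}$.

The lower bound applies Assouad's method along the eigenvectors of the $\Gamma_j$.

## 5 Discussion

The two terms of the minimax rate have different causes. The term $kd/\pi$ is the cost of $k$ linear regressions with $n\pi$ observations each. The term $k/\pi^3$ is the cost of one narrow direction per cell. Once $d\ge\pi^{-2}$, the first term dominates.

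Three questions remain. First, we give no efficient global algorithm. The estimator of Theorem 3.2 solves a nonconvex problem, and Theorem 3.3 needs a starting point. Second, we have not determined the minimax error when the noise is too large for (1). Third, our optimal Euclidean bound uses the trimmed refit. For plain AM, Theorem 3.3 and (6) below give the error of Theorem 3.4 under weaker conditions, and we do not know whether more is true under (2).

## A Preliminaries and notation

In the proofs, $C$ and $c$ are positive universal constants that may change from line to line and do not depend on $A$. We first fix $A$ large enough and then choose $C_0$. Condition (1) implies (2), up to the value of $C_0$. Either condition gives $k\le1/\pi\le n$ and $\log(ek)\le\ell\le\log n$.

Let $I_j=\{i:x_i\in\mathcal C_j\}$. Almost surely no $x_i$ lies on a cell boundary, so these sets partition $[n]$. We will often use that
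$$g_j(x)=h_j(x)\ge|h_l(x)|\qquad\text{for }x\in\mathcal C_l,\ j\ne l.\tag{3}$$
Define
$$w_j(x)=1+\frac{g_j(x)}{\pi\Delta},\qquad\rho=\frac{\pi\Delta}{A^4\ell^{9/2}},\qquad R=\frac\rho{AL}=\frac{\pi\Delta}{A^6\ell^{13/2}}.$$
Under (2) we have $m\ge A\log n$, and hence $a\le C_1L\sqrt{2m}$. For large $A$ it follows that
$$\kappa R\le1/A,\qquad4aR<\rho\sqrt{m/2}.\tag{4}$$

Appendix B develops the geometric tools, and Appendix C applies them to the sample. Appendices D and E prove Theorem 3.3 and Proposition 4.3. Appendix F proves Proposition 4.4 and Theorem 3.2(b). We first assemble the remaining results from these.

### A.1 Proofs of Theorems 3.2(a) and 3.1

*Proof of Theorem 3.2(a).* Choose $\eta$ small in terms of $\delta$, and apply global least squares to the first $\lceil\eta n\rceil$ observations. For $C_0$ large in terms of $\eta$, Proposition 4.3 and (1) bound the error in $\|\cdot\|_\Gamma$ by
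$$C\sigma\sqrt{\frac{kd\log n}{\eta\pi n}}\le\frac{c\eta\pi\Delta}{\log^2n}.$$
Condition on this estimate, and apply Proposition 4.4 to the remaining observations, of which there are at least $(1-2\eta)n$. The covariance factor is $(1+C\sqrt\eta)/(1-2\eta)\le1+\delta$. ∎

By Theorem 3.3, the same proof works with $O_\delta(1+\log\log n)$ steps of AM, started in the stated ball, in place of global least squares.

*Proof of Theorem 3.1.* The upper bound follows from Theorem 3.2(a) with $\delta=1$, Lemma 4.1 and Markov's inequality.

For the lower bound, we construct $\beta^*\in\mathcal B(2\pi,2\Delta)$ and apply Theorem 3.2(b). Let $\theta_j^*=(2\Delta j,0,\dots,0)$. The intercepts can be chosen to make the cells any $k$ consecutive slabs in the first coordinate. Give the $k-2$ inner slabs mass $2\pi$ each, and give the two outer cells equal masses. These are at least $2\pi$ because $2\pi k\le1$.

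On the Gaussian quantile scale, the inner slabs have midpoints $\frac12+(2q-k+1)\pi$ for $1\le q\le k-2$. At least $\lfloor k/2\rfloor$ of these lie in $[\frac14,\frac34]$. The corresponding slabs lie between the quantiles $\frac1{12}$ and $\frac{11}{12}$, so they have width at most $C\pi$. Given such a slab, the covariance $\Lambda$ of $x$ has $d-1$ eigenvalues equal to $1$ and one eigenvalue at most $C\pi^2$. By (7) below,
$$\operatorname{tr}\Gamma_j^{-1}\ge\operatorname{tr}\Lambda^{-1}\ge c(d+\pi^{-2}).$$
Therefore $\Psi(\beta^*)\ge ck(d/\pi+\pi^{-3})$. ∎

## B Main tools

### B.1 Standard inequalities

**Nazarov's inequality** (Nazarov, 2003; Chernozhukov et al., 2017). If $F$ is a maximum of $q$ affine functions whose slopes all have norm at least $s$, then $\gamma(|F|\le t)\le C(t/s)\sqrt{\log(eq)}$. In particular,
$$\gamma(|h_j|\le t)\le Ct\sqrt\ell/\Delta.\tag{5}$$

**Log-concave marginals.** For a convex set $K$ with $\gamma(K)>0$, let $\gamma_K$ be $\gamma$ conditioned on $K$, and let $\|v\|_K^2=\mathbb E_{\gamma_K}(\xi^\top v)^2$. For $v\neq0$ and $t>0$,
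$$\gamma_K(|\xi^\top v|\le t\|v\|_K)\le Ct,\qquad\gamma_K(|\xi^\top v|>t\|v\|_K)\le2e^{-ct}.$$
Indeed, $\xi^\top v$ is constant or log-concave under $\gamma_K$, and a log-concave density with mean zero and variance one is at most $Ce^{-c|z|}$. See Lovász and Vempala (2007) and Carbery and Wright (2001).

**VC inequalities** (see Boucheron et al., 2005). Consider a class of sets of VC dimension $V\ge1$ and $N\ge2$ independent samples from $P$, with empirical measure $P_N$. With probability at least $1-n^{-2}$, every set $B$ in the class satisfies
$$|P_N(B)-P(B)|\le C\sqrt{\frac{V+\log n}N},\qquad P_N(B)\le2P(B)+C\,\frac{V\log N+\log n}N.$$

We also use standard Chernoff and chi-squared tail bounds. Finally, an $m\times d$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$.

### B.2 Comparing convex sets

The following is a Remez-type consequence of the small-ball bound.

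**Lemma B.1.** If $K,K'$ are convex sets of positive measure and $\gamma(K\setminus K')\le\gamma(K)/2$, then
$$\|v\|_{K'}\le C\,\frac{\gamma(K')}{\gamma(K)}\,\|v\|_K.$$

*Proof.* By Markov's inequality, $|\xi^\top v|\le2\|v\|_K$ on a subset of $K$ of measure at least $3\gamma(K)/4$. Its intersection with $K'$ has measure at least $\gamma(K)/4$. The small-ball bound on $K'$ gives $\gamma(K)/(4\gamma(K'))\le2C\|v\|_K/\|v\|_{K'}$. ∎

Taking $K'=\mathbb R^d$ recovers the eigenvalue bound that underlies Ghosh et al. (2019):
$$\|v\|\le C\|v\|_j/\pi.\tag{6}$$

**Lemma B.2 (Growth away from a cell).** For all $j$, $v$ and $t>0$,
$$\gamma\big(|\xi^\top v|>t\sqrt\ell\,\|v\|_j\,w_j(x)\big)\le C\ell e^{-ct}.$$

*Proof.* Let $s_0=\lceil\log_2(1/\pi)\rceil$. Put $K_s=\{w_j\le2^s\}$ for $0\le s<s_0$, and $K_{s_0}=\mathbb R^d$. These sets are convex and contain $\mathcal C_j$. By (5) and the choice of $s_0$, each satisfies $\gamma(K_s)\le C2^s\sqrt\ell\,\pi_j$. Lemma B.1 therefore gives $\|v\|_{K_s}\le C2^s\sqrt\ell\,\|v\|_j$.

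Put $K_{-1}=\varnothing$. On $K_s\setminus K_{s-1}$ we have $w_j\ge2^{s-1}$, so there the event in question implies $|\xi^\top v|>ct\|v\|_{K_s}$. Apply the log-concave tail bound on $K_s$, and sum over the $s_0+1\le C\ell$ values of $s$. ∎

### B.3 The spectrum of a cell

The argument is a Gaussian second-moment version of the entropy proof of Chang's inequality (Impagliazzo et al., 2014).

*Proof of Lemma 4.1.* Let $\mu$ and $\Lambda$ be the mean and covariance of $x$ given $\mathcal C_j$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Lambda$, and put $\phi_q=\lambda_q-1-\log\lambda_q\ge0$. We have $\mathrm{KL}(\gamma_{\mathcal C_j}\|\gamma)=\log(1/\pi_j)$. Since the Gaussian maximizes entropy for a given covariance,
$$\|\mu\|^2+\sum_q\phi_q=2\,\mathrm{KL}(N(\mu,\Lambda)\|\gamma)\le2\log(1/\pi_j).$$
Moreover, $\Gamma_j=\operatorname{diag}(\Lambda,0)+(\mu,1)(\mu,1)^\top$. Block inversion gives
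$$\operatorname{tr}\Gamma_j^{-1}=\operatorname{tr}\Lambda^{-1}+1+\mu^\top\Lambda^{-1}\mu.\tag{7}$$
Now use $1/\lambda_q\le e^{1+\phi_q}$ and $\sum_q(e^{\phi_q}-1)\le e^{\sum_q\phi_q}-1$. We obtain
$$\operatorname{tr}\Lambda^{-1}\le e(d-1+\pi_j^{-2}),\qquad\mu^\top\Lambda^{-1}\mu\le\|\mu\|^2e^{1-\|\mu\|^2}\pi_j^{-2}\le\pi_j^{-2}.$$
This proves the trace bound.

Next, $\phi_q\ge\lambda_q/2-\log2$, so $\|\Gamma_j\|\le\max_q\lambda_q+\|\mu\|^2+1\le6\ell$. Finally, $\lambda_q<1/4$ implies $\phi_q>1/2$. Since $\Gamma_j\succeq\operatorname{diag}(\Lambda,0)$, at most $1+4\log(1/\pi_j)\le4\ell$ eigenvalues of $\Gamma_j$ are below $1/4$. ∎

## C Utility bounds: applying the tools

*Proof of Proposition 4.2.* Fix $j$. Let $v_1,\dots,v_p$ be an orthogonal eigenbasis for the eigenvalues of $\Gamma_j$ below $1/4$, normalized by $\|v_q\|_j=1$. Lemma 4.1 gives $p\le4\ell$. Put $u_j(x)^2=\sum_q(\xi^\top v_q)^2$. If $v^\circ$ is the component of $v$ in the remaining eigenspaces, then
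$$|\xi^\top v|\le|\xi^\top v^\circ|+u_j(x)\|v\|_j,\qquad\|v^\circ\|\le2\|v\|_j.\tag{8}$$

*The wide directions.* Take a union bound over sets of $m$ rows. With probability at least $1-1/n$, all $M$ with $|M|\le m$ satisfy
$$\|\Xi_M\|^2\le C\big(d+m\log(en/m)+\log n\big)\le Cn\pi/A.$$
The last step uses (2) and $m\log(en/m)\le n\pi\log(eA^3\ell^4/\pi)/(A^3\ell^4)$.

*The narrow directions.* Let $z_j=\max\{u_j-Lw_j,0\}$. If $z_j(x)>0$, then $|\xi^\top v_q|>(A\ell/2)\sqrt\ell\,w_j(x)$ for some $q$. By Lemma B.2, this has probability at most $C\ell^2e^{-cA\ell}$. By (6), $\mathbb Eu_j^8\le C\ell^4\pi^{-8}$. Cauchy–Schwarz and $1/\pi\le e^\ell$ now give, for large $A$,
$$\mathbb Ez_j^4\le C\ell^3\pi^{-4}e^{-cA\ell}\le(\pi/A)^4.$$
By Chebyshev's inequality, $\sum_iz_j(x_i)^2\le2n\pi/A$ except with probability $\pi^2/n$. So this holds for all $j$ except with probability $1/n$. On that event, for $|M|\le m$,
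$$\|u_j\|_M\le L\sqrt m+\kappa\|g_j\|_M+\sqrt{2n\pi/A}.$$
Since $L\sqrt m\le\sqrt{n\pi/A}$, substituting both bounds into (8) finishes the proof. ∎

The next lemma follows the small-ball method of Koltchinskii and Mendelson (2015).

**Lemma C.1 (Gram matrices after deletions).** Let $0<\eta\le1/2$ and $n\pi\ge C(d+\log n)/\eta^2$. With probability at least $1-C/n$, the following hold for every $j$. First, $|I_j|\ge(1-\eta)n\pi_j$. Second, every $S\subseteq I_j$ with $|S|\ge(1-\eta)|I_j|$ satisfies
$$\Xi_S^\top\Xi_S\succeq(1-C\sqrt\eta)\,n\pi_j\Gamma_j.$$

*Proof.* The first claim is a Chernoff bound. Given $I_j$, its covariates are independent with law $\gamma_{\mathcal C_j}$. The sets $\{(\xi^\top v)^2>t\}$ have VC dimension $O(d)$, so their empirical frequencies in $I_j$ are all within $\eta$ of their probabilities $Q_v(t)$.

If $\|v\|_j=1$, then $\int_0^\infty Q_v=1$, and the log-concave tail bound gives $Q_v(t)\le C/t^2$. Therefore
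$$\frac{\|\Xi_Sv\|^2}{|I_j|}\ge\int_0^\infty(Q_v(t)-2\eta)_+\,dt\ge1-\int_0^\infty\min\{C/t^2,2\eta\}\,dt\ge1-C\sqrt\eta.$$
Combine this with the first claim. ∎

Fix a universal $\eta_0\le1/2$ for which the factor $1-C\sqrt{\eta_0}$ in Lemma C.1 is at least $1/2$.

For a parameter $\beta$, consider the vectors in $\mathbb R^n$ that are affine in $x_i$ on each assigned set $S_j$. Let $\Pi_\beta$ be the orthogonal projection onto the span of these vectors and $(f^*(x_i))_i$.

**Lemma C.2 (Boundary points and noise).** Assume (2). With probability at least $1-C/n$:

(a) for every $j$, at most $m/2$ observations satisfy $|h_j(x_i)|\le\rho$;

(b) for every $\beta$, we have $\|\Pi_\beta\varepsilon\|^2\le\nu$, where $\nu=C\sigma^2kd\log n\le n\pi R^2/A$.

*Proof.* By (5), the count in (a) has mean at most $Cm/A$. Since $m\ge A\log n$, a Chernoff bound proves (a).

For (b), condition on the covariates. The assignment is determined by the signs of at most $nk^2/2$ linear functionals of $\beta\in\mathbb R^{k(d+1)}$. There are thus at most $(nk^2+1)^{k(d+1)}$ assignments. Each projection has rank at most $k(d+1)+1$. A chi-squared tail bound and a union bound give $\|\Pi_\beta\varepsilon\|^2\le\nu$. The bound on $\nu$ follows from (2) and $\ell\le\log n$. ∎

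Let $\mathcal E$ be the intersection of the events in Proposition 4.2, Lemma C.1 with $\eta=\eta_0$, and Lemma C.2.

## D Bounding the error of alternating minimization

*Proof of Theorem 3.3.* Work on $\mathcal E$. Consider one AM step from any $\beta=\beta^*+e$ with $\|e\|_\Gamma\le R$.

Call $i$ a *mistake* if $i\in I_l\cap S_j$ with $j\ne l$, and say that it *involves* $j$ and $l$. Let $M_j$ be the set of mistakes involving $j$. For $i\in S_j$, put $r_i=g_j(x_i)$. This is zero unless $i$ is a mistake. For a mistake, $\xi_i^\top\beta_j\ge\xi_i^\top\beta_l$, so
$$0\le r_i\le|\xi_i^\top e_j|+|\xi_i^\top e_l|.$$

*Step 1: the bias of a small set of mistakes.* Let $M$ be a set of mistakes with $|M\cap M_j|\le m$ for all $j$. For $i\in M_j$ we have $g_j(x_i)\in\{0,r_i\}$. Proposition 4.2 therefore gives
$$\|r\|_M^2\le2\sum_j\|\Xi_{M\cap M_j}e_j\|^2\le2\|e\|_\Gamma^2\big(a+\kappa\|r\|_M\big)^2.$$
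Since $\kappa R\le1/A$, rearranging yields
$$\|r\|_M\le2a\|e\|_\Gamma.\tag{9}$$

*Step 2: each piece is involved in few mistakes.* Suppose $|M_j|\ge m$, and choose $M\subseteq M_j$ of size $m$. By Lemma C.2(a), at least $m/2$ of its points have $|h_j(x_i)|>\rho$. By (3), these points have $r_i>\rho$. Then (9) gives $\rho\sqrt{m/2}\le2aR$, contradicting (4).

So $|M_j|<m$ for all $j$, and (9) applies to the set of all mistakes. This gives $\|r\|\le2a\|e\|_\Gamma$ and $\kappa\|r\|\le a$. Proposition 4.2 now gives $\|\Xi_{M_j}v\|\le2a\|v\|_j$ for every $v$.

*Step 3: contraction.* The set $S_j$ contains $I_j\setminus M_j$, and $m\le n\pi/A\le\eta_0|I_j|$. By Lemma C.1,
$$G_j:=\Xi_{S_j}^\top\Xi_{S_j}\succeq\tfrac12n\pi\Gamma_j.$$
On $S_j$ we have $y_i=\xi_i^\top\beta_j^*+r_i+\varepsilon_i$. The new error is therefore $e_j'+e_j''$, where
$$e_j'=G_j^{-1}\Xi_{S_j}^\top r_{S_j},\qquad e_j''=G_j^{-1}\Xi_{S_j}^\top\varepsilon_{S_j}.$$
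For the first term,
$$\tfrac12n\pi\|e_j'\|_j^2\le e_j'^\top G_je_j'=\sum_{i\in S_j\cap M_j}r_i\,\xi_i^\top e_j'\le2a\|r\|_{S_j}\|e_j'\|_j.$$
The sets $S_j$ are disjoint, so
$$\|e'\|_\Gamma\le\frac{4a\|r\|}{n\pi}\le\frac{8C_1^2}{A}\|e\|_\Gamma\le\frac12\|e\|_\Gamma.$$
For the second term, $\frac12n\pi\|e''\|_\Gamma^2\le\sum_je_j''^\top G_je_j''\le\|\Pi_\beta\varepsilon\|^2\le\nu$. The new error is thus at most
$$\tfrac12\|e\|_\Gamma+\sqrt{2\nu/(n\pi)}\le R,$$
and the argument can be iterated.

By Lemma 4.1, $\|e\|_\Gamma\le\sqrt{6\ell}\,\|e\|_F$. So every start with $\|e\|_F\le\pi\Delta/(\sqrt6A^6\ell^7)$ is covered, and summing the geometric series proves the stated bound.

If $\sigma=0$, the iterates converge to $\beta^*$. No observation lies on a cell boundary, so the assignment is eventually correct. The next iterate then equals $\beta^*$. ∎

## E Bounding the error of global least squares

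*Proof of Proposition 4.3.* A minimizer exists, because the attainable vectors of fitted values form a finite union of polyhedral cones.

For $v\in\mathbb R^{d+1}$, define its *home* to be the index $j$ of the true slope nearest to the slope of $v$, with ties broken arbitrarily.

*Step 1: a piece fits few points away from its home.* If $v$ has home $j$, then $\beta_l^*-v$ has slope of norm at least $\Delta/2$ for all $l\ne j$. By Nazarov's inequality, the set
$$B_{j,v}=\Big\{x:\big|\max_{l\ne j}\xi^\top\beta_l^*-\xi^\top v\big|\le\rho\Big\}$$
has measure at most $C\pi/A^4$. For fixed $j$, these sets are slabs in the lifted coordinates $(x,\max_{l\ne j}\xi^\top\beta_l^*)$. They therefore have VC dimension $O(d)$. By the second VC inequality and (1), with probability at least $1-1/n$,
$$\#\{i\notin I_j:|f^*(x_i)-\xi_i^\top v|\le\rho\}\le n\pi/A\tag{10}$$
for every $j$ and every $v$ with home $j$. Work on this event and on $\mathcal E$.

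*Step 2: most fitted values are accurate.* Put $D_i=f_{\hat\beta}(x_i)-f^*(x_i)$. Optimality gives $\|D\|^2\le2\langle\varepsilon,D\rangle$, and $D$ lies in the range of $\Pi_{\hat\beta}$. Hence $\|D\|^2\le4\nu$. Call $i$ *accurate* if $|D_i|\le\rho/2$. At most $16\nu/\rho^2\le n\pi/A$ observations are inaccurate.

Call cell $j$ *settled* if exactly one fitted piece has home $j$, and this piece is assigned at least $(1-\eta_0)|I_j|$ points of $I_j$. Write that piece as $\beta_j^*+e_j$. Lemma C.1 gives $\frac12n\pi\|e_j\|_j^2\le\sum_{i\in I_j}D_i^2$. Therefore
$$\sum_{j\text{ settled}}\|e_j\|_j^2\le\frac{8\nu}{n\pi}\le R^2.\tag{11}$$
It remains to show that every cell is settled.

*Step 3: the settled pieces together take few points from any other cell.* Fix $l$. We claim that fewer than $m$ accurate points of $I_l$ are assigned to pieces of settled cells $j\ne l$.

Otherwise, choose $m$ such points, and let $M$ consist of those with $|h_l(x_i)|>\rho$. Lemma C.2(a) gives $|M|\ge m/2$. If $i\in M$ is assigned to the piece of cell $j$, then by (3),
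$$r_i:=g_j(x_i)=\xi_i^\top e_j-D_i>\rho.$$
Since $|D_i|\le\rho/2$, this implies $r_i\le2|\xi_i^\top e_j|$. Split $M$ according to $j$, and apply Proposition 4.2 and (11). We get $\|r\|_M\le2R(a+\kappa\|r\|_M)$, and so $\|r\|_M\le4aR$. But $\|r\|_M\ge\rho\sqrt{m/2}$, which contradicts (4).

*Step 4: counting.* Suppose $q$ cells are unsettled. Together they are home to exactly $q$ fitted pieces. So at least $q/2$ of them are home to at most one piece.

In each such cell $l$, at least $\eta_0|I_l|\ge\eta_0n\pi/2$ points are assigned to pieces whose home is not $l$. Discard the inaccurate points and the points counted in Step 3. At most $2n\pi/A$ are discarded, so at least $\eta_0n\pi/4$ remain. Each remaining point is accurate, and is assigned to one of the $q$ pieces while lying outside that piece's home. By (10),
$$\frac q2\cdot\frac{\eta_0n\pi}4\le q\cdot\frac{n\pi}A.$$
For $A>8/\eta_0$, this forces $q=0$. Now (11) proves the proposition. ∎

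## F Obtaining the tight rate

Both remaining proofs use the following observation. Let $\beta=\beta^*+e$ and $\tau\le\pi\Delta/2$. Suppose a point $x\in\mathcal C_l$ satisfies
$$|\xi^\top e_j|\le\tau w_j(x)\quad\text{for all }j.\tag{12}$$
We have $\tau w_j\le\tau+g_j/2$ and $g_l(x)=0$. Hence, for $j\ne l$,
$$\xi^\top\beta_j-\xi^\top\beta_l\le2\tau-g_j(x)/2.\tag{13}$$
If also $x\in\mathcal C_j(\beta)$, then $g_j(x)\le4\tau$. By (3), both $|h_j(x)|$ and $|h_l(x)|$ are then at most $4\tau$.

### F.1 The trimmed refit

*Proof of Proposition 4.4.* Apply Lemma B.2 with $t=C\log n$, and take a union bound. With probability at least $1-C/n$, every observation satisfies (12) with $\tau=c'\eta\pi\Delta/\sqrt\ell$. The constant $c'$ can be made as small as we wish by decreasing $c$ in the hypothesis.

Let $N_j=\{i:|h_j(x_i)|\le8\tau\}$. By (5) and a Chernoff bound, $|N_j|\le\eta n\pi/4$ for all $j$ with probability at least $1-C/n$. Work on these events and on that of Lemma C.1 with $2\eta$ in place of $\eta$. Then $|N_j|\le\eta|I_j|/2$.

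Inequalities (13) and (3) have two consequences.

- Every point of $I_j\setminus N_j$ is assigned to $j$ with margin greater than $2\tau$.
- Every point of $S_j\setminus I_j$ has margin at most $2\tau$ and belongs to $N_j$.

Thus all points of $S_j$ with margin at most $2\tau$ belong to $N_j$. Also $|S_j|\ge(1-\eta/2)|I_j|$, so $\lfloor\eta|S_j|\rfloor\ge|N_j|$. Trimming therefore deletes all these points. The retained set $T_j$ lies in $I_j$ and has size at least $(1-2\eta)|I_j|$.

The sets $T_j$ are disjoint and depend only on the covariates and $\beta$. On $T_j$ the linear model $y_i=\xi_i^\top\beta_j^*+\varepsilon_i$ holds exactly. So the errors are conditionally independent, with laws $N(0,\sigma^2(\Xi_{T_j}^\top\Xi_{T_j})^{-1})$. Lemma C.1 bounds these covariances as claimed. ∎

### F.2 The lower bound

*Proof of Theorem 3.2(b).* We may assume $\sigma>0$.

*Step 1: nearby parameters have comparable cells.* Let $\|\beta-\beta^*\|_\Gamma\le R$. Apply Lemma B.2 with $t=C\ell$. Outside a set of measure at most $\pi/4$, condition (12) holds with $\tau=C\ell^{3/2}R\le\pi\Delta/2$. By the observation after (13) and by (5),
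$$\gamma(\mathcal C_j(\beta)\,\triangle\,\mathcal C_j)\le\pi/4+C\ell^2R/\Delta\le\pi/2.$$
So $\gamma(\mathcal C_j(\beta))\in[\pi_j/2,3\pi_j/2]$, and Lemma B.1 gives
$$\mathbb E\big[(\xi^\top v)^2\,\mathbf 1\{x\in\mathcal C_j(\beta)\}\big]\le C\pi_j\|v\|_j^2.\tag{14}$$
By (6), we also have $\|\beta-\beta^*\|_F\le CR/\pi\le\Delta/8$. In particular, $\beta\in\mathcal B(\pi/2,\Delta/2)$.

*Step 2: a hypercube of parameters.* Let $v_{j1},\dots,v_{j,d+1}$ be an orthogonal eigenbasis of $\Gamma_j$ with $\|v_{jq}\|_j=1$. Put $s=c_1\sigma/\sqrt n$ for a small constant $c_1\le1$. For $\omega\in\{\pm1\}^{k\times(d+1)}$, define
$$\beta_j^\omega=\beta_j^*+\frac s{\sqrt{\pi_j}}\sum_q\omega_{jq}v_{jq}.$$
By (1), $\|\beta^\omega-\beta^*\|_\Gamma^2\le s^2k(d+1)/\pi\le R^2$, so Step 1 applies. With $W_{jq}=s^2\|v_{jq}\|^2/\pi_j$, we have
$$W:=\sum_{j,q}W_{jq}=\|\beta^\omega-\beta^*\|_F^2=s^2\Psi(\beta^*)\le\Delta^2/64.$$

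Suppose $\omega$ and $\omega'$ differ only at $(j,q)$. The two regression functions agree outside $\mathcal C_j(\beta^\omega)\cup\mathcal C_j(\beta^{\omega'})$. On that set they differ by at most $2s|\xi^\top v_{jq}|/\sqrt{\pi_j}$. By (14), their squared $L^2(\gamma)$ distance is at most $Cs^2$. The KL divergence between the laws of the two samples is therefore at most $Cc_1^2$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $0.1$.

*Step 3: testing.* Given an estimator, reorder its pieces to be as close as possible to $\beta^*$. Let $\hat\omega_{jq}$ be the sign of $\langle\hat\beta_j-\beta_j^*,v_{jq}\rangle$, and let
$$F=\frac1W\sum_{j,q}W_{jq}\mathbf 1\{\hat\omega_{jq}\ne\omega_{jq}\}\in[0,1].$$
Orthogonality gives $\|\hat\beta-\beta^\omega\|_F^2\ge FW$. For uniformly random $\omega$, each sign is wrong with probability at least $0.45$. Hence $\mathbb EF\ge0.45$ and $\Pr[F\ge0.1]\ge0.35$.

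We claim that $F\ge0.1$ implies $\operatorname{dist}(\hat\beta,\beta^\omega)^2\ge W/10$. Otherwise some ordering of $\hat\beta$ is at squared distance less than $W/10$ from $\beta^\omega$, and hence within $\Delta/4$ of $\beta^*$. By slope separation, every other ordering is at least $3\Delta/4$ from $\beta^*$. So this is the ordering we chose, which contradicts $\|\hat\beta-\beta^\omega\|_F^2\ge FW$.

Consequently, for some $\omega$, the squared error is at least $c_1^2\sigma^2\Psi(\beta^*)/(10n)$ with probability at least $0.35$. ∎
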